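# Weights Cannot Replace Wiring: Universal Threshold Nets Have Superlinear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass showed that a fixed net of linear threshold gates with $w$ weights can store $\Omega(w\log w)$ bits, as many as it takes to describe the wiring of a circuit with $w$ edges. Counting therefore does not exclude a universal net of linear size: one architecture with $O(w)$ real weights that can be programmed to compute exactly the function of any threshold net with $w$ boolean inputs and $w$ edges. We prove that no threshold net has this property. If the simulated nets have $m$ outputs, where $w^\varepsilon\le m\le w$ for a fixed $\varepsilon>0$, the smallest universal threshold net has $\Theta(w\log w)$ weights. For a single output we prove the lower bound $\Omega(w\log w/\log\log w)$, already for the simulation of boolean formulas. The lower bounds allow any depth and any number of additional fixed gates. In contrast, ReLU and sigmoid nets of linear depth and unbounded precision can be universal with $O(w)$ weights.

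The main tool is a tight trade-off. For $t\ge2$, the largest number of functions with pairwise correlation at most $2^{-t}$ that a threshold net with $W$ weights can compute is $2^{\Theta(W\log(2+W/t))}$.

---

A neural net is *universal* for a class of functions if each function of the class can be obtained from it by a choice of weights, while its graph stays the same. The VC-dimension measures one kind of universality. It is the size of the largest set on which the net is universal for all $0$–$1$ valued functions, that is, of the largest table that the net can hold.

A feedforward net of threshold gates with $w$ weights has VC-dimension $O(w\log w)$ ([Co], [BH]). Maass [M] proved that this bound is attained in depth 3 with boolean inputs. He read his construction as a method of efficient programming, in which every weight carries $\Omega(\log w)$ program-bits. Sakurai [Sa] obtained the same order for depth 2 and real inputs. Later work estimated the number of functions that a layered threshold net computes [BV] and the VC-dimension of analog nets ([KS], [BHLM]). These results tell us how many programs a net can hold, but not which ones. A table is a very special program, since each input consults only one entry.

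The natural test for a method of programming is whether it can store a *circuit*. The wiring of a circuit with $w$ edges is described by $\Theta(w\log w)$ bits. For this reason Valiant's universal circuit [V], which has size $O(w\log w)$, is optimal among circuits of bounded fan-in. Maass's theorem removes this obstacle for neural nets. The class of all threshold nets with $w$ inputs and $w$ edges contains $2^{O(w^2)}$ boolean functions and has VC-dimension $O(w\log w)$, and fixed nets with $O(w)$ weights reach both numbers. So it could be that one architecture does the work of all others at the price of a constant factor. To our knowledge no superlinear lower bound has been known for real weights and unbounded fan-in.

We show that weights cannot replace wiring in this way. For exact simulation on boolean inputs the price is a factor $\Theta(\log w)$ if there are at least $w^\varepsilon$ outputs. For one output it lies between $\Omega(\log w/\log\log w)$ and $O(\log w)$. We have not closed this last gap, and we do not treat approximate simulation.

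The bound for one output comes from a general law for the number of program-bits per weight. If the programmed functions must have pairwise correlation at most $2^{-t}$, then the best threshold net with $W$ weights holds $\Theta(\log(2+W/t))$ bits per weight. For constant $t$ this is the phenomenon found by Maass. As $t$ grows to $W$ the surplus disappears, and the net holds no more than a constant number of bits per weight.

The restriction to threshold gates is essential. Whereas lower bounds for the VC-dimension carry over to analog gates, our lower bounds do not: we construct universal ReLU and sigmoid nets of linear size.

The proofs draw on several earlier ideas. Our geometric lemma is an unbalanced version of a theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [APPRS], which corresponds to its case $\rho=1$. In low dimension it is the classical cutting construction ([Cl], [HW]). In high dimension, where it appears to be new, we use the normalization of Barthe [Bt] and Forster [F], which Hopkins, Kane, Lovett and Mahajan [HKLM] employed to create margins. We apply it to tensor powers, a device that Barvinok [Bn] used to approximate convex bodies. Lower bounds from unbalanced rectangles go back to [MNSW]. The router in our upper bound is Valiant's, and universal circuits for neural nets of a prescribed fan-in appear in [SS]. The search tree for a single gate comes from the classical count of threshold functions ([Mu], [MT]). Our analog construction stores bits in the digits of a real number, as in [KS].

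A *threshold gate* with inputs $y_1,\dots,y_d$ outputs 1 if $\sum_i\alpha_iy_i+\alpha_0\ge0$, and 0 otherwise. It has fan-in $d$ and $d+1$ real *weights*, including the bias $\alpha_0$. A *threshold net* is an acyclic net of such gates with boolean input nodes and a list of output nodes. It need not be layered. We write $\mathcal C(w,m)$ for the class of functions $\{0,1\}^w\to\{0,1\}^m$ that are computed by threshold nets with at most $w$ edges in which every gate has positive fan-in.

An *architecture* is an acyclic net with boolean inputs in which each gate is either a *programmable* threshold gate or computes an arbitrary fixed boolean function. Its *weights* are those of its programmable gates, so fixed gates are free of charge. A *program* assigns real numbers to the weights.

The *correlation* of two $0$–$1$ valued functions $f,g$ under a distribution $\mu$ is $\mathbf E_\mu(-1)^{f+g}$. A family is *$t$-separated* if any two distinct members have correlation at most $2^{-t}$. Logarithms have base 2, and $\oplus$ is the exclusive OR. Note that $a\oplus b=a+b-2(a\wedge b)$ is computed by two threshold gates with 5 edges and 7 weights.

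**Theorem 1:** *Let $w$ be sufficiently large and $1\le m\le w$.*

*(a) There is an architecture with $O(w\log w)$ weights, consisting only of programmable threshold gates, that is universal for $\mathcal C(w,m)$.*

*(b) Every architecture that is universal for $\mathcal C(w,m)$ has at least $w(\log m-2)/32$ weights. If $m=w$ and its programmable gates have only $\ell$ different fan-ins, it has $\Omega(w^{1+1/(2\ell)})$ weights.*

*(c) For $n\ge4$, an architecture with $W$ weights computes at most $2^{O(n+W\log\log n)}$ of the $n!$ functions*
$$f_\pi(x,y)=x_1y_{\pi(1)}\oplus\dots\oplus x_ny_{\pi(n)},$$
*where $\pi$ is a permutation of $\{1,\dots,n\}$. Hence every architecture that is universal for $\mathcal C(w,1)$ has $\Omega(w\log w/\log\log w)$ weights.*

By (c), even a list of architectures with $O(n)$ weights each must have $(n!)^{1-o(1)}$ members in order to cover all $f_\pi$. Almost all of the wiring has to be supplied by the choice of the architecture.

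**Theorem 2:** *For $1\le m\le w$ there is a net of ReLU gates with $O(w)$ weights and depth $O(w)$ that is universal for $\mathcal C(w,m)$. The same holds for gates with the activation function $\sigma(z)=1/(1+e^{-z})$ if the outputs are rounded to 0 or 1.*

Part (c) of Theorem 1 rests on the following result. We prove it first and then turn to Theorems 1 and 2.

**Theorem 3:** *There is a constant $C$ such that (a) and (b) hold for every architecture with $W\ge2$ weights and every distribution $\mu$ on its inputs.*

*(a) For $0<t\le W$ the programs can be divided into at most $(2W/t)^{CW}$ classes with the following property. For each class there is a set $A$ of inputs with $\mu(A)\ge2^{-t}$ on which all programs of the class agree at every gate.*

*(b) For $t\ge2$, every $t$-separated family of $0$–$1$ valued functions that the architecture computes has at most $2^{O(W\log(2+W/t))}$ members.*

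*(c) Conversely, for all sufficiently large $W$ and all $t\ge2$, some threshold net with at most $W$ weights computes $2^{\Omega(W\log(2+W/t))}$ functions that are $t$-separated under some distribution.*

**Proof of Theorem 3:** A simple example shows what is needed. Suppose that an architecture with $n=2^K$ outputs can be programmed to permute its $n$ inputs in every way. Take $K$ test inputs, where the $i$-th coordinate of the $j$-th test is the $j$-th binary digit of $i-1$. The outputs on these tests determine the permutation. Once its predecessors are fixed, a gate with $k$ weights behaves in at most $(K+1)^k$ ways on the tests, by Sauer's lemma. Hence $n!\le(K+1)^W$, and $W=\Omega(n\log n/\log\log n)$.

With one output, about $n\log n$ tests are needed to identify a permutation, and on so many tests a weight can carry $\Omega(\log n)$ bits [M]. Instead of fixing the tests in advance, we will let them depend on a coarse description of the program. The following lemma does this for one gate.

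**Lemma:** *Let $\rho\ge1$, and let $\nu$ be a distribution with finite support in $\mathbf R^k\setminus\{0\}$. Call $u\in\mathbf R^k$ generic if $u\cdot z\ne0$ for all $z$ in the support. The generic vectors can be divided into at most $(2\rho)^{Ck}$ classes, where $C$ is an absolute constant, such that for each class*
$$\nu\{z:\ u\cdot z\text{ has the same sign for all }u\text{ in the class}\}\ \ge\ 2^{-k/\rho}.$$

*Proof. Case 1: $k<16\rho^2$.* Put $\delta=1/(2k\rho)$. The sets $\{z:(p\cdot z)(p'\cdot z)<0\}$ with $p,p'\in\mathbf R^k$ form a class of VC-dimension $O(k)$. By the $\varepsilon$-net theorem [HW], some set $S$ of $O((k/\delta)\log(2/\delta))$ points of the support meets each of these sets that has measure greater than $\delta$. We add the $k$ unit vectors to $S$. Since $k<16\rho^2$, we have $|S|\le(2\rho)^{O(1)}$.

The hyperplanes $z^\perp$ with $z\in S$ divide $\mathbf R^k$ into relatively open pointed cones, called faces. Choose a point $p(F)$ in each face $F$, and choose it generic if $\dim F=k$. A *flag* is a sequence $F_1,\dots,F_k$ of faces with $\dim F_i=i$, each contained in the closure of the next. The closed cones spanned by $p(F_1),\dots,p(F_k)$ for all flags form the barycentric subdivision of the arrangement, so they cover $\mathbf R^k$. We assign each generic $u$ to one such cone that contains it.

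There are at most $(2|S|)^k$ flags. Indeed, the span of $F_i$ is the intersection of the span of $F_{i+1}$ with one of the hyperplanes. Once the spans are chosen, there are two choices for $F_1$, and two for $F_{i+1}$ when $F_i$ is given.

Fix a flag. As $p(F_i)$ lies in the closure of $F_k$, no $z\in S$ satisfies $(p(F_i)\cdot z)(p(F_k)\cdot z)<0$. Hence the points $z$ that satisfy this inequality for some $i$ have measure at most $k\delta$. For every other $z$ in the support and every generic $u$ in the cone, $u\cdot z$ has the sign of $p(F_k)\cdot z$. This suffices, since $1-k\delta=1-\frac1{2\rho}\ge2^{-1/\rho}\ge2^{-k/\rho}$.

*Case 2: $k\ge16\rho^2$.* Here the preceding construction would spend $\Omega(\log k)$ bits per coordinate. We will instead rescale the points so that every $u$ has a margin of order $1/\rho$, independently of $k$, on a set of measure at least $2^{-k/\rho}$. Put
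$$j=\Big\lfloor \frac{k}{16\rho^2}\Big\rfloor,\qquad M=\binom{k+j-1}{j},\qquad \gamma=(2M)^{-1/(2j)}.$$
We have $2M\le(11k/j)^j$ and $k/j\le32\rho^2$. Since $\log(11s)\le4\sqrt s$ for $s\ge1$, it follows that
$$\log(2M)\le4\sqrt{jk}\le k/\rho\qquad\text{and}\qquad 1/\gamma\le19\rho. \tag{1}$$

Let $\psi(z)\in\mathbf R^M\setminus\{0\}$ be the vector of all monomials of degree $j$ in $z$. Among the nonzero subspaces $V\subseteq\mathbf R^M$ that maximize $\nu\{z:\psi(z)\in V\}/\dim V$, choose one of least dimension $h$. Let $Z$ be the set of points $z$ in the support with $\psi(z)\in V$, and let $\nu'$ be $\nu$ conditioned on $Z$. Then $\nu(Z)\ge h/M$, and
$$\nu'\{z:\psi(z)\in V'\}<\frac{\dim V'}{h}\qquad\text{for all subspaces }0\ne V'\subsetneq V. \tag{2}$$

We recall why (2) permits the normalization of [Bt] and [F]. Consider $\Phi(B)=\mathbf E_{\nu'}\log|B\psi(z)|$ for linear maps $B:V\to V$ of determinant 1, where $|\cdot|$ is the euclidean norm. Take a sequence of such maps whose norms tend to infinity, with singular values $s_1\ge\dots\ge s_h$. Pass to a subsequence along which the right singular vectors converge to a basis $e_1,\dots,e_h$.

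Let $q_i$ be the $\nu'$-probability that the first nonzero coordinate of $\psi(z)$ in this basis is the $i$-th. For such $z$ we have $|B\psi(z)|=\Omega(s_i)$ along the subsequence. Since $\sum_i\log s_i=0$, summation by parts gives
$$\Phi(B)\ge\sum_{i}q_i\log s_i-O(1)=\sum_{i<h}\Big(q_1+\dots+q_i-\frac ih\Big)\log\frac{s_i}{s_{i+1}}-O(1).$$
By (2) all coefficients on the right are positive. As $s_1/s_h\to\infty$, we get $\Phi(B)\to\infty$. Hence $\Phi$ attains its minimum at some map $B$.

Put $y(z)=B\psi(z)/|B\psi(z)|$ for this $B$. Differentiating $\Phi(e^{\tau H}B)$ at $\tau=0$ shows that $\mathbf E_{\nu'}\,y^THy=0$ for every symmetric $H$ of trace 0. Since $|y|=1$, this means that
$$\mathbf E_{\nu'}(a\cdot y(z))^2=|a|^2/h\qquad\text{for all }a\in V. \tag{3}$$

Now set $c_z=|B\psi(z)|^{-1/j}$ and define a seminorm on $\mathbf R^k$ by
$$\|u\|=\max_{z\in Z}c_z|u\cdot z|.$$
The power $(u\cdot z)^j$ is a linear function of $\psi(z)$. So for each $u$ there is an $a\in V$ with $(c_z\,u\cdot z)^j=a\cdot y(z)$ for all $z\in Z$. In particular $\|u\|^j\le|a|$. By (3) and the bound $(a\cdot y)^2\le|a|^2$, we have $(a\cdot y)^2\ge|a|^2/(2h)$ with $\nu'$-probability at least $1/(2h)$. Using $h\le M$ and $\nu(Z)\ge h/M$, we obtain
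$$\nu\{z\in Z:\ c_z|u\cdot z|\ge\gamma\|u\|\}\ \ge\ \frac1{2M}\qquad\text{for every }u\in\mathbf R^k. \tag{4}$$

Choose a maximal set of vectors of seminorm 1 with pairwise distances at least $\gamma$. The usual volume argument, in the quotient of $\mathbf R^k$ by the kernel of the seminorm, shows that it has at most $(3/\gamma)^k\le(57\rho)^k$ elements. A generic $u$ has $\|u\|>0$, and we assign it to a chosen vector $u_0$ whose distance from $u/\|u\|$ is less than $\gamma$. For all $z$ in the set (4) belonging to $u_0$, the numbers $u\cdot z$ and $u_0\cdot z$ have the same sign. By (1) this set has measure at least $2^{-k/\rho}$. This proves the lemma.

To prove (a), put $\rho=W/t$. List the programmable gates in topological order, and let gate $i$ have the weight vector $u_i\in\mathbf R^{k_i}$. By raising the biases slightly we may assume that no weighted sum is ever 0. This does not change the function of any gate.

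We start with one class of programs and let $A$ be the set of all inputs. Suppose that on the set $A$ of some class, all its programs agree at the programmable gates $1,\dots,i-1$. For $x\in A$ they then deliver the same inputs to gate $i$. Append a 1 for the bias to obtain a vector $z(x)\in\mathbf R^{k_i}\setminus\{0\}$. Apply the lemma to the distribution of $z(x)$ under $\mu(\cdot\mid A)$.

This divides the class, according to $u_i$, into at most $(2\rho)^{Ck_i}$ subclasses. The programs of each subclass also agree at gate $i$ on a subset of $A$ of measure at least $2^{-k_i/\rho}\mu(A)$. After the last gate there are at most $(2\rho)^{CW}$ classes, each with a set of measure at least $2^{-W/\rho}=2^{-t}$. Agreement at the programmable gates implies agreement at the fixed gates.

To prove (b), we may assume that $t\le W$, since for $t>W$ a $t$-separated family is also $W$-separated. Choose one program for each member of the family, and apply (a) with $t/2$ in place of $t$. If a class contains the programs of $f_1,\dots,f_K$, then
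$$K^2\,2^{-t/2}\ \le\ \mathbf E_\mu\Big(\sum_{i=1}^K(-1)^{f_i}\Big)^2\ \le\ K+K^2\,2^{-t}.$$
As $t\ge2$, this gives $K\le2^{t/2+1}\le2^t$. So the family has at most $2^t(4W/t)^{CW}$ members, which proves (b).

To prove (c), fix a small constant $\eta>0$. Suppose first that $t\ge\eta W$. Pass each of $\lfloor W/10\rfloor$ inputs through a gate that can either copy it or output 0, and take the exclusive OR of the results. This net computes $2^{\Omega(W)}$ parity functions, which have correlation 0 under the uniform distribution.

Now let $t<\eta W$ and $r=2\lceil t\rceil$. By [M], for every sufficiently large $v$ some threshold net with at most $v$ weights shatters a set of $\Omega(v\log v)$ boolean vectors. Take $r$ such nets with $v=W/r-7$ on disjoint inputs, and form their exclusive OR. Each net shatters $N=\Omega((W/r)\log(W/r))$ vectors, and $N\ge40$ if $\eta$ is small. Let $\mu$ be uniform on the product of the shattered sets.

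We can program any $r$-tuple of tables with $N$ entries each. The correlation of the functions given by two tuples is the product of the correlations of their $r$ pairs of tables. Call two tuples close if at least $r/2$ of these factors exceed $1/2$ in absolute value. By Hoeffding's inequality, a random tuple is close to a given one with probability at most
$$2^r\big(2e^{-N/8}\big)^{r/2}\le2^{-rN/20}.$$
A greedy choice therefore yields at least $2^{rN/20}=2^{\Omega(W\log(W/t))}$ tuples, no two of which are close. Their functions have pairwise correlation at most $2^{-r/2}\le2^{-t}$. ∎

**Proof of Theorem 1:** We begin with (c), and use the uniform distribution. For two permutations $\pi,\tau$, the average of $(-1)^{f_\pi+f_\tau}$ over $x$ is 1 if $y_{\pi(i)}=y_{\tau(i)}$ for all $i$, and 0 otherwise. The condition says that $y$ is constant on each cycle of $\pi\tau^{-1}$. So the correlation of $f_\pi$ and $f_\tau$ is $2^{-\Delta(\pi,\tau)}$, where $\Delta(\pi,\tau)$ is $n$ minus the number of these cycles.

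The number $\Delta(\pi,\tau)$ is also the least number of transpositions whose product is $\pi\tau^{-1}$. Put $t=\lceil n/\log n\rceil$. For each $\pi$ there are then at most $n^{2t}=2^{O(n)}$ permutations $\tau$ with $\Delta(\pi,\tau)<t$.

Suppose that the architecture computes $K$ of the functions $f_\pi$. We may assume $W\ge2$. A greedy choice gives a $t$-separated subfamily with at least $K/n^{2t}$ members, so by Theorem 3(b)
$$\log K=O\big(n+W\log(2+W/t)\big).$$
If $W\le n\log n$, then $W/t\le\log^2n$ and the claimed bound follows. For larger $W$ it follows from $K\le n!$.

Each $f_\pi$ is computed by a threshold net with at most $7n$ edges. With $n=\lfloor w/7\rfloor$, an architecture that is universal for $\mathcal C(w,1)$ computes all $n!$ of these functions when its remaining inputs are set to 0. Hence it has $\Omega(w\log w/\log\log w)$ weights.

For (b) we show that a universal architecture must provide for gates of every order of fan-in. This argument uses simulated gates with weights of high precision. Let $D$ be an integer with $\max(2,w/m)\le D\le w$, and put $T=D(D-1)/2$. We first describe an adaptive sequence of $T$ queries to a gate with $D$ inputs such that all $2^T$ sequences of answers occur for suitable weights.

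Set $\alpha_0=0$ and $\alpha_1=1$. At stage $j=1,\dots,D-1$ the earlier answers have determined weights $\alpha_1,\dots,\alpha_j$ with distinct subset sums $s_1<\dots<s_{2^j}$. A query with $x_{j+1}=1$ and $x_{j+2}=\dots=x_D=0$ compares $-\alpha_{j+1}$ with a subset sum of our choice. Binary search with $j$ such queries distinguishes the $2^j$ intervals $(s_1,s_2),\dots,(s_{2^j},\infty)$. For each outcome we fix $-\alpha_{j+1}$ in the corresponding interval so that the subset sums remain distinct. Later weights do not affect earlier answers, so all $2^T$ sequences occur.

Now take $r=\lfloor w/D\rfloor\le m$ such gates on disjoint sets of inputs as the first $r$ outputs of a net. Its other outputs repeat the first. Run the $r$ searches in parallel. This takes $T$ rounds, each consisting of one input to the whole net, and there are $2^{rT}$ possible records of answers. A universal architecture must produce each record under some program.

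Let its programmable gates have $k_1,k_2,\dots$ weights. By induction over the rounds, the record is determined by the following data:

- the boolean function computed by each programmable gate with $k_i\le D$;
- the $T$ output bits of each programmable gate with $k_i>D$.

There are at most $2^{d^2+1}$ threshold functions of $d$ boolean variables (see [Mu]). So a gate of the first kind contributes at most $k_i^2$ bits, and a gate of the second kind at most $T\le D^2$ bits. Since $rT\ge wD/8$, we obtain
$$\sum_i k_i\cdot\min\Big(\frac{k_i}{D},\frac{D}{k_i}\Big)\ \ge\ \frac w8. \tag{5}$$
The admissible range for $D$ contains at least $\log m-2$ powers of 2. For each $k$, the sum of $\min(k/D,D/k)$ over all powers $D$ of 2 is at most 4. Summing (5) therefore gives $4\sum_ik_i\ge w(\log m-2)/8$, which is the first claim of (b).

Suppose now that $m=w$ and that the $k_i$ take only $\ell$ values. Put $\lambda=(w/2)^{1/(2\ell)}$. The $\ell$ open intervals $(k_i/\lambda,k_i\lambda)$ cannot cover $[2,w]$, as one sees by comparing lengths on a logarithmic scale. Round an uncovered point down to an integer $D$. Every minimum in (5) is then at most $3/(2\lambda)$, so $\sum_ik_i\ge w\lambda/12$. This proves (b).

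For (a) we first recall Valiant's router. Let $L$ be a power of 2. A *router* with $L$ stations has entries $\mathrm{in}_1,\dots,\mathrm{in}_L$ and exits $\mathrm{out}_1,\dots,\mathrm{out}_L$, with a path from $\mathrm{in}_p$ to $\mathrm{out}_q$ only if $p<q$. Given any set of pairs $(p,q)$ with $p<q$, in which no two pairs have the same first or the same second component, it can be programmed so that $\mathrm{out}_q=\mathrm{in}_p$ for each pair.

The construction uses only that a threshold gate can copy any one of its inputs. For $L=1$ the exit is a constant gate. For $L>1$ take two routers with $L/2$ stations. The $i$-th entry of each is a gate that reads $\mathrm{in}_{2i-1}$ and $\mathrm{in}_{2i}$. The gates $\mathrm{out}_{2i-1}$ and $\mathrm{out}_{2i}$ read the $i$-th exits of both, and $\mathrm{out}_{2i}$ also reads $\mathrm{in}_{2i-1}$.

Pairs $(2i-1,2i)$ are served directly. The other pairs yield pairs $(\lceil p/2\rceil,\lceil q/2\rceil)$, which form a bipartite multigraph of maximum degree 2. It splits into two matchings, one for each smaller router. By induction the router has $O(L\log L)$ weights.

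Let $L$ be the least power of 2 with $L\ge6w$. For every dyadic interval $I=\{a2^j+1,\dots,(a+1)2^j\}$ of stations, add a gate $g_I$ that reads all $\mathrm{out}_p$ with $p\in I$. Make $\mathrm{in}_p$ a gate that reads $\mathrm{out}_p$, all $g_I$ with $\max I=p-1$, and the input $x_p$ if $p\le w$. The outputs are the exits of the last $m$ stations. This architecture is acyclic and has $O(w\log w)$ weights.

To simulate a given net, let station $p\le w$ be the *home* of input $x_p$, and let $\mathrm{in}_p$ copy $x_p$. Then go through the gates in topological order. A gate of fan-in $d$ receives the first dyadic interval $I$ of length $2^{\lceil\log d\rceil}$ that lies beyond all stations used so far. Assign $d$ stations of $I$ to its incoming edges. Give $g_I$ the weights of the gate, with weight 0 at the other stations. The home of the gate is station $\max I+1$, whose entry copies $g_I$. Each gate advances us by at most $4d$ stations, so the last $m$ stations remain free.

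For each node of the given net, list in increasing order its home, the stations of its outgoing edges, and the stations of the outputs that it supplies. These lists are disjoint. Program the router to connect consecutive stations of each list, and let $\mathrm{in}_p$ copy $\mathrm{out}_p$ at all stations that are not homes. By induction over the stations, every station in a list carries the value of its node. Hence the architecture computes the given function. ∎

**Proof of Theorem 2:** We first use threshold gates together with linear gates, which output their weighted sum. The router is replaced by a single real number.

Number the edges of the simulated net so that the edges into any gate are consecutive and precede the edges that leave it. Pad the list to length $w$ with dummy edges that carry 0. Add edges $w+1,\dots,w+m$ that leave the output nodes. Let $b_e$ be the bit carried by edge $e$, and for a node $v$ let $c_v$ be the sum of $2^{-e}$ over the edges $e$ that leave $v$.

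Writing $[\,\cdot\,]$ for the truth value of a condition, set $R_0=\sum_ic_{x_i}x_i$ and $A_0=0$. For $e=1,\dots,w+m$ compute
$$\begin{aligned}
B_e&=[\,R_{e-1}\ge2^{-e}\,], & A_e&=\kappa_eA_{e-1}+\alpha_eB_e,\\
G_e&=[\,A_e+\theta_e\ge0\,], & R_e&=R_{e-1}-2^{-e}B_e+\lambda_eG_e .
\end{aligned}$$
The outputs are $B_{w+1},\dots,B_{w+m}$. This net has $O(w)$ weights, and its graph depends only on $w$ and $m$.

If edge $e$ enters gate $v$, let $\alpha_e$ be the weight of $e$ and $\theta_e$ the bias of $v$. Let $\kappa_e$ be 0 if $e$ is the first edge into $v$, and 1 otherwise. Let $\lambda_e$ be $c_v$ if $e$ is the last edge into $v$, and 0 otherwise. For dummy edges and output edges all four numbers are 0.

We claim that $R_{e-1}$ is the sum of $2^{-e'}b_{e'}$ over those edges $e'\ge e$ whose source is an input, or a gate all of whose incoming edges precede $e$. This holds for $e=1$. Suppose that it holds up to $e$. Edge $e$ occurs in the sum unless it is a dummy, and the later terms add up to less than $2^{-e}$. Hence $B_e=b_e$. If $e$ is the last edge into $v$, then $G_e$ is the value of $v$. In either case the definition of $R_e$ preserves the claim. So the outputs are correct.

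Only finitely many values occur in this net. For large $K$ we can therefore replace each linear gate by $\mathrm{ReLU}(z+K)-K$ and each threshold gate by $\mathrm{ReLU}(1-\mathrm{ReLU}(-Kz))$, where $z$ is the weighted sum including the bias and $\mathrm{ReLU}(z)=\max(z,0)$. The constants $-K$ are absorbed into the biases of the following gates.

For sigmoid gates, first raise the biases of the threshold gates slightly, so that none of them receives the sum 0. Replace the threshold gates by $\sigma(Kz)$ and the linear gates by $4K(\sigma(z/K)-\frac12)$, again absorbing the outer affine maps into the following gates. As $K\to\infty$, all values converge to the original ones, by induction over the gates. For large $K$ the rounded outputs are correct on all $2^w$ inputs. ∎
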